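# Volatility functionals under bounded leverage: Uniform efficiency and its logarithmic cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $\int_0^1 g(c_s)\,ds$ from $n$ equally spaced observations of a continuous one-dimensional Itô semimartingale with spot variance $c$, for a nonaffine $C^3$ function $g$. We work uniformly over a class in which $c$ is a continuous Itô semimartingale, bounded and bounded away from zero, all coefficients are bounded, and the drift is Hölder continuous in mean square. On this class the normalized quadratic risk of the Jacod–Rosenbaum estimator does not converge uniformly to the efficiency bound. A correction that uses the rare large increments restores uniform convergence. The smallest worst-case excess over the bound has exact order $1/\sqrt{\log n}$, and we find its constant for the logarithm and all powers, including the quarticity. The lower bound holds even if the law of the process is known.

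## 1. Introduction

Consider a process
$$X_t=\int_0^t b_s\,ds+\int_0^t\sqrt{c_s}\,dW_s,$$
observed at the times $i/n$ in $[0,1]$, whose spot variance $c$ is itself an Itô semimartingale. The quantity of interest is
$$V(g)=\int_0^1g(c_s)\,ds.$$
For $g(x)=x^2$ this is the quarticity. Extending the block method of Mykland and Zhang [12], Jacod and Rosenbaum [8] constructed an estimator of $V(g)$ with rate $\sqrt n$ and conditional asymptotic variance $V(\bar h)$, where $\bar h(x)=2x^2g'(x)^2$.

Two kinds of results support calling this variance efficient.

1. It is a lower bound in several models. See Clément, Delattre and Gloter [2], Theorem 3.8 of [8], Renault, Sarisoy and Werker [14], and Li and Liu [9].
2. It is attained for each fixed process, by the estimator of [8] and by later jackknife and kernel versions [10, 3].

Section 3.3 of [8] leaves optimality in the full nonparametric model open. One may ask in particular whether the bound is attained *uniformly*, over a class defined by bounds on the coefficients. Minimax rates over such classes are studied in [7, 11]. We know of no earlier result that decides whether the constant $V(\bar h)$ is attainable there for nonlinear $g$.

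We settle this for continuous $X$ and $c$ in dimension one. The answer is governed by the leverage, meaning the coefficient of $dW$ in $d\log c$, which we bound by $\Lambda>0$. For the class $\mathcal S$ of Section 2 and nonaffine $g$, the estimator of [8] does not attain the bound uniformly, whereas a corrected estimator does. No estimator, however, approaches the bound faster than $1/\sqrt{\log n}$. The simplest case is $g=\log$, for which $\bar h=2$:
$$\inf_T\sup_{X\in\mathcal S}\ n\,\mathbb E\Big(T-\int_0^1\log c_s\,ds\Big)^2=2+\frac{8\Lambda+o(1)}{3\sqrt{\pi\log n}}. \tag{1.1}$$

The mechanism is as follows. Through the leverage, the volatility can react to the size of the current increment. A reaction proportional to the *squared* increment biases the estimator at order $1/\sqrt n$ and is almost invisible in the data. Bounded leverage cannot sustain a quadratic reaction to very large increments, so these increments reveal the bias. There are enough of them up to $\sqrt{\log n}$ standard deviations, and no further.

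Some ingredients have precedents. Nelson [13] showed that the feedback of squared returns in GARCH models becomes a new Brownian motion in the limit; see Wang [15] for the statistical comparison. In linear filtering it is classical that different correlations between state and observation noise can give the same observations [1]. Liu [11] proves lower bounds with jumps that react to the price within a sampling interval. The contributions here are the tail correction, the least favorable bounded feedback, and the matching constants.

Section 2 describes the class, Section 3 states the results, and Section 4 proves them.

## 2. Setting and assumptions

Fix $A,\Lambda>0$ and an interval $I=[\underline c,\overline c]$ with $0<\underline c<\overline c$. We write $\mathcal S$ for the class of processes $X$, on arbitrary filtered spaces, that satisfy the following.

**Assumption (S).** There are independent $(\mathcal F_t)$-Brownian motions $W,W'$ and progressively measurable processes $a,b,\lambda,\lambda'$ such that
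$$X_t=\int_0^tb_s\,ds+\int_0^t\sqrt{c_s}\,dW_s,\qquad d\log c_t=a_t\,dt+\lambda_t\,dW_t+\lambda'_t\,dW'_t,$$
and, for all $s,t\in[0,1]$,
$$c_t\in I,\qquad|\lambda_t|\le\Lambda,\qquad|a_t|,|b_t|,|\lambda_t'|\le A,\qquad\mathbb E(b_t-b_s)^2\le A^2|t-s|.$$

This is the localized assumption (SA-0) of [8] without jumps, with a lower bound on $c$ and a quantitative regularity condition on the drift. All our counterexamples have $a=b=0$.

The function $g$ is $C^3$ on $[0,\infty)$, with derivatives of polynomial growth. Any $C^3$ function on $I$ has such an extension, so the logarithm and all real powers are covered. Put
$$g_1(x)=xg'(x),\qquad g_2(x)=x^2g''(x),\qquad\bar h=2g_1^2,$$
and let $\|\cdot\|_I$ be the supremum norm on $I$.

An estimator is a Borel function $T$ of $(X_{i/n})_{i\le n}$. Its *excess risk* is
$$\mathcal E_n(T,X)=n\,\mathbb E(T-V(g))^2-\mathbb E\,V(\bar h).$$

With $\Delta^n_iY=Y_{i/n}-Y_{(i-1)/n}$, we write
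$$y_i=\sqrt n\,\Delta_i^nX,\qquad Z_i=\sqrt n\,\Delta_i^nW,\qquad c_i^n=c_{(i-1)/n},\qquad\mathbb E_i=\mathbb E(\,\cdot\mid\mathcal F_{(i-1)/n}).$$
Finally, $Z$ is a standard normal variable, $H(z)=z^2-1$, and $\operatorname{sign}(0)=1$.

## 3. The results

### 3.1. The uncorrected estimator

Take integers $k=k_n$ with $k^3/n\to\infty$ and $k^2/n\to0$. Equivalently,
$$\rho_n:=\sqrt n\,k^{-3/2}+k/\sqrt n\to0.$$
The estimator of [8] is
$$V'(g)^n=\frac1n\sum_{i=1}^{n-k+1}\Big(g(\hat c_i)-\frac1kg_2(\hat c_i)\Big),\qquad\hat c_i=\frac1k\sum_{j=i}^{i+k-1}y_j^2.$$
Its error has two parts. The first is the terminal value $M^n=M^n_n$ of the martingale
$$M_i^n=\frac1{\sqrt n}\sum_{j\le i}g_1(c_j^n)H(Z_j),$$
which produces the variance $V(\bar h)$. For the second, let $\varphi$ be $C^1$ with $\varphi'$ of polynomial growth, and set
$$\Gamma_i(\varphi)=\mathbb E_i\Big(\varphi'(Z_i)\,n\int_{(i-1)/n}^{i/n}\lambda_s\,ds\Big),\qquad B^n(\varphi)=\frac1{2n}\sum_{i=1}^ng_2(c_i^n)\Gamma_i(\varphi).$$
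The bound on the leverage gives
$$|\Gamma_i(\varphi)|\le\Lambda\,\mathbb E|\varphi'(Z)|. \tag{3.1}$$

**Theorem 3.1.** *Suppose $\rho_n\to0$.*

*(a) There is a constant $K$ such that, for large $n$,*
$$\sup_{X\in\mathcal S}\big\|\sqrt n\,(V'(g)^n-V(g))-M^n-B^n(H)\big\|_2\le K\rho_n.$$

*(b) If $g$ is not affine on $I$, then $\liminf_n\sup_{X\in\mathcal S}\mathcal E_n(V'(g)^n,X)>0$.*

**Remark 3.2.** This is consistent with the central limit theorem of [8]. Since $\mathbb E_iZ_i=0$, any bounded continuous adapted process $\lambda^\circ$ satisfies
$$\mathbb E|B^n(H)|\le K\Big(\mathbb E\int_0^1(\lambda_s-\lambda^\circ_{[ns]/n})^2ds\Big)^{1/2}.$$
By density, $B^n(H)\to0$ for each fixed $X$; compare Lemma A.3 of Guo [5]. Part (b) shows that this convergence is not uniform. In particular, the bound on the covariance between a squared increment and the simultaneous increment of $c$, in the proof of Lemma 4.3 of [8], cannot hold with a constant common to all of $\mathcal S$.

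### 3.2. A correction based on large increments

Choose
$$k=[n^\kappa],\qquad L=L_n=\sqrt{2\theta\log n},\qquad\tfrac13<\kappa<\tfrac12,\qquad0<\theta<\kappa. \tag{3.2}$$
Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$f(u)=2\,\frac{\psi(u-L^2)-\mathbb E\psi(Z^2-L^2)}{\mathbb E\big(H(Z)\psi(Z^2-L^2)\big)},\qquad F(u)=u-1-f(u).$$
Let $\tilde c_i$ be the point of $I$ nearest to $\hat c_{i-k}$. The corrected estimator is
$$T(g)^n=V'(g)^n-\frac1{2n}\sum_{i=k+1}^{n-k}\tilde c_i\,g''(\tilde c_i)\,F\big(y_i^2/\tilde c_i\big)\,(\hat c_{i+1}-\tilde c_i). \tag{3.3}$$
It uses neither $\Lambda$ nor $A$. The correction replaces $H$ in the bias $B^n(H)$ by $G(z)=f(z^2)$, a function that is constant on $[-L,L]$.

**Theorem 3.3.** *Under (3.2), there are $K,\varepsilon>0$ such that, for large $n$,*
$$\sup_{X\in\mathcal S}\big\|\sqrt n\,(T(g)^n-V(g))-M^n\big\|_2\le\frac{\Lambda\|g_2\|_I}{L_n}+Kn^{-\varepsilon}. \tag{3.4}$$
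*Moreover,*
$$\limsup_n\ L_n\sup_{X\in\mathcal S}|\mathcal E_n(T(g)^n,X)|\le\frac{8\Lambda}{3\sqrt\pi}\,\|g_1\|_I\|g_2\|_I. \tag{3.5}$$

**Remark 3.4.** For a fixed $X\in\mathcal S$, the two estimators differ by $o_P(n^{-1/2})$, so they have the same stable limit. For $g=\log$, the variable $M^n$ is a normalized i.i.d. sum whose law does not depend on $X$. The normal confidence intervals centered at $T(g)^n$ then have asymptotically exact coverage, uniformly over $\mathcal S$.

### 3.3. Optimality of the correction

In the next statement the estimator is chosen after the process, so it may depend on the law of $(X,c)$.

**Theorem 3.5.** *We have*
$$\liminf_n\sqrt{\log n}\ \sup_{X\in\mathcal S}\inf_T\mathcal E_n(T,X)\ge\frac{8\Lambda}{3\sqrt\pi}\,\|g_1g_2\|_I.$$

If $g$ is not affine on $I$, then $g'^2$ is not constant and $\|g_1g_2\|_I>0$. Letting $\theta\uparrow1/2$ in (3.5) gives our main conclusion.

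**Corollary 3.6.** *Suppose $g$ is not affine on $I$, and put $\mathcal E_n^*=\inf_T\sup_{X\in\mathcal S}\mathcal E_n(T,X)$. Then $\mathcal E_n^*\asymp1/\sqrt{\log n}$. If $|g_1|$ and $|g_2|$ have a common maximizer in $I$, then*
$$\mathcal E_n^*\sim\frac{8\Lambda}{3\sqrt{\pi\log n}}\ \max_{x\in I}x^3|g'(x)g''(x)|.$$

The condition holds for all powers, and for the logarithm, which gives (1.1). Without it we determine the order but not the constant.

**Example 3.7 (Quarticity).** For $g(x)=x^2$,
$$\inf_T\sup_{X\in\mathcal S}\Big\{n\,\mathbb E\Big(T-\int_0^1c_s^2\,ds\Big)^2-8\,\mathbb E\int_0^1c_s^4\,ds\Big\}\sim\frac{32\,\Lambda\,\overline c^{\,4}}{3\sqrt{\pi\log n}}.$$

**Remark 3.8.** The logarithm requires both nonlinearity and leverage. If $g$ is affine or $\lambda=0$, then $B^n(H)=0$, and Theorem 3.1(a) with $k=[n^{2/5}]$ gives an excess risk of $O(n^{-1/10})$.

## 4. Proofs

Throughout, $n$ is large. The letter $K$ denotes constants that do not depend on $n$, on indices, or on $X\in\mathcal S$. We write $U=\mathcal O(u)$ if $\|U\|_q\le K_qu$ for every $q<\infty$. For discrete indices we abbreviate $c_i=c_i^n$ and $H_i=H(Z_i)$.

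### 4.1. Estimates

Put
$$e_i=y_i^2-c_i,\qquad\delta_i=c_{i+1}-c_i,\qquad\mu_i=\int_{(i-1)/n}^{i/n}(\lambda_s\,dW_s+\lambda_s'\,dW_s').$$
Itô's formula and the Burkholder–Davis–Gundy inequality give
$$c_j-c_i=\mathcal O\big(\sqrt{|j-i|/n}\big),\qquad\delta_i=c_i\mu_i+\mathcal O(1/n),\qquad e_i=c_iH_i+\mathcal O(n^{-1/2}), \tag{4.1}$$
$$|\mathbb E_i\delta_i|+\mathbb E_i\delta_i^2\le K/n,\qquad|\mathbb E_ie_i|\le K/\sqrt n,\qquad\mathbb E_ie_i^2\le K. \tag{4.2}$$
If each $\xi_i$ is $\mathcal F_{i/n}$-measurable, orthogonality of martingale increments gives
$$\Big\|\sum\xi_i\Big\|_2\le\sum\|\mathbb E_i\xi_i\|_2+\Big(\sum\|\xi_i\|_2^2\Big)^{1/2}. \tag{4.3}$$

**Lemma 4.1.** *We have $\mathbb E_i(\varphi(Z_i)\mu_i)=\Gamma_i(\varphi)/\sqrt n$. In addition, each of*
$$\Big\|\frac1{\sqrt n}\sum_{i\le n}g'(c_i)e_i-M^n\Big\|_2,\qquad\Big\|\frac1{\sqrt n}\sum_{i\le n}g(c_i)-\sqrt n\,V(g)\Big\|_2,\qquad\big|\mathbb E(M^n)^2-\mathbb EV(\bar h)\big|$$
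*is at most $K/\sqrt n$.*

*Proof.* Put $t=(i-1)/n$. The identity follows from the Itô isometry and the representation
$$\varphi(Z_i)=\mathbb E\varphi(Z)+\sqrt n\int_t^{i/n}\mathbb E(\varphi'(Z_i)\mid\mathcal F_s)\,dW_s.$$
Next,
$$\mathbb E_ie_i=n\int_t^{i/n}\mathbb E_i\big(c_s-c_t+2b_t(X_s-X_t)+2(b_s-b_t)(X_s-X_t)\big)\,ds.$$
By (S) and the conditional Cauchy–Schwarz inequality, this has $L^2$ norm at most $K/n$. The first bound now follows from (4.1) and (4.3).

For the second, $\sqrt n\int_t^{i/n}(g(c_t)-g(c_s))\,ds$ is $\mathcal O(1/n)$, and its conditional mean is bounded by $Kn^{-3/2}$. Apply (4.3) again. The third follows from $\mathbb E(M^n)^2=n^{-1}\sum\mathbb E\bar h(c_i)$. ∎

Consequently, if $|B|\le K$ and $\|\sqrt n(T-V(g))-M^n-B\|_2\le\rho\le1$, then
$$\mathcal E_n(T,X)=2\,\mathbb E(M^nB)+\mathbb EB^2+O(\rho+n^{-1/2}). \tag{4.4}$$

### 4.2. Proof of Theorem 3.1

(a) Consider the window $l\le i<l+k$, and denote averages over it by a bar. Put $x=c_l$ and $d_i=c_i-x$, so that $\hat c_l=x+\bar d+\bar e$. By (4.1) and Burkholder's inequality,
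$$d_i=\mathcal O(\sqrt{k/n}),\qquad\bar H=\mathcal O(k^{-1/2}),\qquad\bar e=x\bar H+\mathcal O(n^{-1/2}).$$
Set
$$Q_l=g(\hat c_l)-g_2(\hat c_l)/k-\overline{g(c)}-\overline{g'(c)e}.$$
Since $k^2\le n$, Taylor's formula at $x$ yields $Q_l=Q_l'+\mathcal O(\rho_n/\sqrt n)$, where
$$Q_l'=\tfrac12g_2(x)(\bar H^2-2/k)-g''(x)\,\overline{d\,c\,H}+xg''(x)\,\bar d\,\bar H=\mathcal O(1/k).$$

The first two terms of $Q_l'$ are centered under $\mathbb E_l$. For the third, $\mathbb E_l(H_id_j)=0$ when $j\le i$. When $j>i$, write $d_j=d_i+\delta_i+(c_j-c_{i+1})$. Then (4.1), (4.2) and Lemma 4.1 give
$$\mathbb E_l(H_id_j)=n^{-1/2}\,\mathbb E_l(c_i\Gamma_i(H))+\mathcal O(k/n).$$
It follows that
$$Q_l=\frac1{k\sqrt n}\sum_{i=l}^{l+k-1}\frac{l+k-1-i}k\,g_2(c_i)\Gamma_i(H)+Q_l''+\mathcal O(\rho_n/\sqrt n).$$
Here $Q_l''=\mathcal O(1/k)$ is centered under $\mathbb E_l$ and measurable at the end of the window.

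Sum over $l$ and divide by $\sqrt n$. The terms $Q''_l$ form $k$ martingales, one for each residue of $l$ modulo $k$. They contribute at most $Kk^{-1/2}\le K\rho_n$ in $L^2$. The indices $i$ within distance $k$ of either end contribute $\mathcal O(k/\sqrt n)$. For every other $i$, the total weight of $g_2(c_i)\Gamma_i(H)$ is $(k-1)/(2kn)$. Hence
$$\Big\|\sqrt n\,V'(g)^n-\frac1{\sqrt n}\sum_{i\le n}\big(g(c_i)+g'(c_i)e_i\big)-B^n(H)\Big\|_2\le K\rho_n,$$
and Lemma 4.1 completes the proof of (a).

(b) Choose $x$ in the interior of $I$ with $g_1(x)g_2(x)\ne0$, and let $0<\eta\le\Lambda$. Start $c$ at $x$, take $a=b=\lambda'=0$, and put
$$\epsilon=\operatorname{sign}\Big(g_1(x)g_2(x)\sum_{i\le n/2}H_i\Big).$$
On the $i$th sampling interval, let $\lambda=0$ if $i\le n/2$, and otherwise
$$\lambda_t=\eta\,\epsilon\operatorname{sign}(W_t-W_{(i-1)/n}).$$
Stop $c$ when it reaches the boundary of $I$. This defines an element of $\mathcal S$.

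Uniformly in $n$ and $\eta$, we have $\sup_t|c_t-x|=\mathcal O(\eta)$. So stopping has probability at most $K_q\eta^q$ for every $q$. Since $2\int_0^1\mathbb E|W_u|\,du=\frac43\sqrt{2/\pi}$, we get
$$\Gamma_i(H)=\tfrac43\sqrt{2/\pi}\,\eta\epsilon+\mathcal O(\eta^2)\quad(i>n/2),\qquad M^n=\frac{g_1(x)}{\sqrt n}\sum_{i\le n}H_i+\mathcal O(\eta).$$
The central limit theorem and uniform integrability give
$$2\,\mathbb E(M^nB^n(H))=\frac{4\eta}{3\pi}|g_1(x)g_2(x)|+O(\eta^2)+o(1).$$
Take $\eta$ small and apply (a) and (4.4). ∎

### 4.3. Proof of Theorem 3.3

*Step 1: the tail function.* Gaussian integration by parts gives $\mathbb E(H(Z)\varphi(Z))=\mathbb E(Z\varphi'(Z))$. By construction, $\mathbb EG(Z)=0$ and $\mathbb E(H(Z)G(Z))=2=\mathbb EH(Z)^2$. The derivative $G'(z)$ has the sign of $z$ and vanishes for $|z|<L$. Therefore
$$\mathbb EF(Z^2)=\mathbb E(Z^2F'(Z^2))=0,\qquad\mathbb E|G'(Z)|\le2/L. \tag{4.5}$$

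The denominator in $f$ is at least $(L^2-1)\mathbb E\psi(Z^2-L^2)\ge n^{-\theta}/K$. So for $|u-Z_i^2|\le1$, the values $F(u),F'(u),F''(u)$ are bounded in absolute value by $K\Xi_i$, where
$$\Xi_i=1+Z_i^2+n^\theta1_{\{Z_i^2\ge L^2-1\}},\qquad\mathbb E_i\Xi_i^q\le K_qn^{\theta(q-1)}\quad(q\ge1).$$
Fix an arbitrarily small $\iota>0$. If $U=\mathcal O(u)$, Hölder's inequality gives
$$\mathbb E_i(\Xi_i|U|)=\mathcal O(n^\iota u),\qquad\|\Xi_iU\|_2\le Kn^{\theta/2+\iota}u. \tag{4.6}$$

*Step 2: one summand.* We have $\tilde c_i-c_i=\mathcal O(k^{-1/2})$ and $y_i^2/\tilde c_i=(c_i/\tilde c_i)Z_i^2+\mathcal O(n^{-1/2})$. The event $|y_i^2/\tilde c_i-Z_i^2|>1$ thus has probability smaller than every power of $1/n$, and its contribution can be absorbed in the remainder of Taylor's formula:
$$F(y_i^2/\tilde c_i)=F(Z_i^2)+(c_i/\tilde c_i-1)Z_i^2F'(Z_i^2)+\Xi_i\,\mathcal O(1/k).$$
Put $u_i=\frac12\tilde c_ig''(\tilde c_i)F(y_i^2/\tilde c_i)$. Since $\tilde c_i$ is $\mathcal F_{(i-1)/n}$-measurable, (4.5), (4.6) and Lemma 4.1 imply
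$$u_i=\Xi_i\,\mathcal O(1),\qquad\mathbb E_iu_i=\mathcal O(n^\iota/k),\qquad\mathbb E_i(u_i\delta_i)=\frac{g_2(c_i)\Gamma_i(H-G)}{2\sqrt n}+\mathcal O\Big(\frac{n^\iota}{\sqrt{kn}}\Big). \tag{4.7}$$

*Step 3: the sum.* The normalized correction is $n^{-1/2}\sum u_i(\hat c_{i+1}-\tilde c_i)$. We use the decomposition
$$\hat c_{i+1}-\tilde c_i=(c_i-\tilde c_i+\delta_i)+\sum_{j=i+1}^{i+k}\Big(\frac{e_j}k+\frac{i+k-j}k\,\delta_j\Big).$$
By (4.3), (4.6) and (4.7), the first bracket contributes $B^n(H-G)$, with an $L^2$ error of at most $Kn^\iota(\rho_n+n^{\theta/2}k^{-1/2})$.

After exchanging the sums, the rest contributes $n^{-1/2}\sum_j(P_je_j/k+P_j'\delta_j)$. Each of $P_j,P_j'$ is a sum of at most $k$ variables $u_i$ with $i<j$, with deterministic weights in $[0,1]$. By (4.3), (4.6) and (4.7), their $L^2$ norms are at most $K\sqrt k\,n^{\theta/2+\iota}$. By (4.2) and (4.3), this contribution has $L^2$ norm at most
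$$K\sqrt k\,n^{\theta/2+\iota}(k^{-1}+n^{-1/2})\le Kn^{\theta/2+\iota}k^{-1/2}.$$

Take $\iota$ small. Theorem 3.1(a) and (3.2) then give, for some $\varepsilon>0$,
$$\big\|\sqrt n\,(T(g)^n-V(g))-M^n-B^n(G)\big\|_2\le Kn^{-\varepsilon}.$$
By (3.1) and (4.5), $|\Gamma_i(G)|\le2\Lambda/L$. This proves (3.4).

*Step 4: the constant.* Since $\Gamma_i(G)$ is $\mathcal F_{(i-1)/n}$-measurable, (4.4) yields
$$|\mathcal E_n(T(g)^n,X)|\le\frac{2\Lambda\|g_2\|_I}L\cdot\frac1n\sum_{i<n}\mathbb E|M_i^n|+\frac K{L^2}.$$
Fix $i$ and $\eta>0$. For $j\le i$, define the convex function
$$\phi_j(z)=\mathbb E\Big|z+Z\sqrt{\eta+2\|g_1\|_I^2(i-j)/n}\Big|,$$
whose third derivative is bounded by $K_\eta$. Taylor's formula gives
$$\mathbb E_j\phi_j(M_j^n)-\phi_{j-1}(M_{j-1}^n)\le\frac{g_1(c_j)^2-\|g_1\|_I^2}n\,\phi_j''(M^n_{j-1})+K_\eta n^{-3/2}\le K_\eta n^{-3/2}.$$
As $|z|\le\phi_i(z)$, we obtain $\mathbb E|M_i^n|\le\phi_0(0)+K_\eta n^{-1/2}$. Since $\eta$ is arbitrary,
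$$\mathbb E|M_i^n|\le2\|g_1\|_I\sqrt{i/(\pi n)}+o(1),$$
uniformly in $i$ and $X$. Now (3.5) follows from $\int_0^1\sqrt t\,dt=2/3$. ∎

### 4.4. Proof of Theorem 3.5

Fix an integer $p\ge8$ and a point $x$ in the interior of $I$. Constants may now depend on $p$ and $x$. Put
$$R=(1+2/p)\sqrt{\log n},\qquad\beta=\frac\Lambda{(1+1/p)R+1},\qquad\nu=\beta^{1/3},\qquad\alpha=1-3/p.$$
We construct a process in which the feedback has strength $\beta$ and reinforces the error accumulated so far. We then show that the observations say almost nothing about that error.

#### (1) A bounded feedback that looks quadratic

Let $w$ be a standard Brownian motion on $[0,1]$, and let $t_j=j/p$. The vector $(w_{t_j})_{1\le j\le p}$ is a linear function of $Z=w_1$ and an independent standard normal vector $N\in\mathbb R^{p-1}$. We call a smooth function depending on $n$ *tame* if it and each of its derivatives is bounded by a polynomial that does not depend on $n$.

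**Lemma 4.2.** *There are variables $\phi_j$, $1\le j\le p-2$, with $\phi_j$ a function of $w_{t_j}$ and $|\phi_j|\le\min(\Lambda/\beta,\,K(1+|w_{t_j}|))$, such that*
$$\zeta=\sum_{j=1}^{p-2}\phi_j\,(w_{t_{j+1}}-w_{t_j})$$
*is a tame function of $(Z,N)$ and*
$$\mathbb E(\zeta\mid Z)=\alpha H(Z)+r(Z),\qquad\mathbb Er(Z)=0,\qquad\|r(Z)\|_2\le Kn^{-1/4-1/(5p)}.$$

*Proof.* Choose smooth functions $\chi$ and $\vartheta$, with each derivative bounded uniformly in $n$, as follows:

- $\chi(z)=z$ for $|z|\le(1+1/p)R$, and $|\chi(z)|\le\min(|z|,\Lambda/\beta)$ everywhere;
- $0\le\vartheta\le1$, with $\vartheta=1$ on $[-R,R]$ and $\vartheta=0$ outside $[-R-1,R+1]$.

Let $t_*=t_{p-2}$ and $Y=w_{t_*}/t_*$. For $1\le j\le p-3$, the centered normal variable $Y_j=w_{t_j}/t_j-Y$ is independent of $(w_t)_{t\ge t_*}$. Set
$$d(z)=\sum_{j=1}^{p-3}\mathbb E\big(z+Y_j-\chi(z+Y_j)\big),$$
and define
$$\phi_j=\chi(w_{t_j}/t_j)\quad(j\le p-3),\qquad\phi_{p-2}=d(Y)\vartheta(Y).$$
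We have $|d(z)|\le K(1+|z|)$, and the derivatives of $d$ are bounded. For $|z|\le R+1$, the $j$th integrand vanishes unless $|Y_j|\ge R/p-1$. Hence $d\to0$ uniformly on that range. The bounds on $\phi_j$ and the tameness of $\zeta$ follow.

Put $\tilde d=(1-\vartheta)d$. For a test function $\varphi$, we integrate by parts and condition on $(w_t)_{t\ge t_*}$:
$$\mathbb E(\zeta\varphi(Z))=\frac1p\sum_j\mathbb E(\phi_j\varphi'(Z))=\alpha\,\mathbb E(Y\varphi'(Z))-\frac1p\mathbb E(\tilde d(Y)\varphi'(Z)).$$
Since $\mathbb E(Y\mid Z)=Z$, the first term equals $\alpha\mathbb E(H(Z)\varphi(Z))$. Integrating the second by parts in $w_1-w_{t_*}$ gives
$$r(Z)=-\tfrac12\,\mathbb E\big(\tilde d(Y)(w_1-w_{t_*})\mid Z\big).$$
This variable is centered, and $\|r(Z)\|_2^2\le KR^2e^{-t_*R^2/2}$. Finally, $t_*R^2\ge(1+1/p)\log n$ because $p\ge8$. ∎

We use the classical Gaussian covariance identity (see, e.g., [6]). If $\tilde N$ is an independent copy of $N$, and $f_1,f_2$ are smooth and square integrable together with their gradients, then
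$$\operatorname{Cov}(f_1(N),f_2(N))=\int_0^1\mathbb E\big(\nabla f_1(uN+\sqrt{1-u^2}\,\tilde N)\cdot\nabla f_2(N)\big)\,du.$$
Put
$$\Theta=\int_0^1\mathbb E\big(\nabla_N\zeta(Z,uN+\sqrt{1-u^2}\,\tilde N)\mid Z,N\big)\,du.$$
Apply the identity conditionally on $Z$. For smooth $\Psi(Z,N)$ that grows at most exponentially, together with its gradient, we obtain
$$\mathbb E(\zeta\Psi)=\mathbb E\big(r(Z)\Psi+\alpha Z\partial_Z\Psi+\Theta\cdot\nabla_N\Psi\big). \tag{4.8}$$
Define
$$\tau=\alpha Z\partial_Z\zeta+\Theta\cdot\nabla_N\zeta,\qquad v=\mathbb E\tau.$$
By tameness, $\tau=\mathcal O(1)$.

#### (2) A model in discrete time

Let $n'\le n$. Call $(\gamma_i)_{i\le n'+1}$ a *profile* if
$$\gamma_1=0,\qquad|\gamma_i|\le\beta,\qquad|\gamma_{i+1}-\gamma_i|\le p^2\beta/n.$$
Define $\nu_i>0$ by
$$\nu_i^2=\nu^2-2\alpha\sqrt n\,(\gamma_{i+1}-\gamma_i)-v\gamma_i^2. \tag{4.9}$$
For large $n$ this lies in $[\nu^2/2,2\nu^2]$.

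Take independent standard normal triples $(Z_i,N_i,N_i')\in\mathbb R\times\mathbb R^{p-1}\times\mathbb R$. Write $\zeta_i,\tau_i,r_i$ for the values of $\zeta,\tau,r$ at the $i$th triple. Starting from a constant $U_1$, set
$$y_i=e^{U_i/2}Z_i,\qquad U_{i+1}=U_i+\frac{\gamma_i\zeta_i+\nu_iN_i'}{\sqrt n},\qquad i\le n'. \tag{4.10}$$
Let $P_\gamma$ be the law of $y=(y_i)_{i\le n'}$. Let $d_H$ be the Hellinger distance, that is, the $L^2$ distance between square roots of densities.

The next two lemmas hold uniformly in $U_1$, $n'$ and the deterministic profile $\gamma$.

**Lemma 4.3.** *We have $d_H(P_\gamma,P_0)\le K\beta$.*

**Lemma 4.4.** *Fix a bounded Lipschitz function $\omega$. For all $n''\le n'$,*
$$\Big\|\mathbb E\Big(\frac1{\sqrt n}\sum_{i\le n''}\omega(U_i)H_i\ \Big|\ y\Big)\Big\|_2\le K\beta^{2/3}.$$

Both proofs use the following notation. On $C_c^\infty(\mathbb R^{n'})$, define the commuting operators
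$$\partial_i=\tfrac12y_i\frac\partial{\partial y_i},\qquad D_i=\sum_{l>i}\partial_l.$$
On the space of the triples, define the vector fields
$$\mathcal A_i=\frac{\sqrt n}{\nu_i}\frac\partial{\partial N_i'},\qquad\mathcal B_i=\frac{Z_i}2\frac\partial{\partial Z_i}-\frac{\gamma_i}{2\nu_i}Z_i(\partial_Z\zeta)_i\frac\partial{\partial N_i'}.$$
The chain rule gives
$$\mathcal A_i[\Phi(y)]=(D_i\Phi)(y),\qquad\mathcal B_i[\Phi(y)]=(\partial_i\Phi)(y). \tag{4.11}$$
A star denotes the adjoint with respect to the Gaussian law of the triples. Thus
$$\mathcal A_i^*1=\frac{\sqrt n}{\nu_i}N_i',\qquad\mathcal B_i^*1=\frac{H_i}2-\frac{\gamma_i}{2\nu_i}Z_i(\partial_Z\zeta)_iN_i'. \tag{4.12}$$
For fixed $n$, the function $\zeta$ has linear growth. All functions integrated below therefore grow at most exponentially, which justifies the differentiations and integrations by parts.

*Proof of Lemma 4.3.* We use the profile $t\gamma$, $0\le t\le1$, in (4.9)–(4.12). For $\Phi\in C_c^\infty$, evaluated at $y$,
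$$\frac d{dt}\mathbb E\Phi=\frac1{\sqrt n}\sum_i\mathbb E\big((\gamma_i\zeta_i+\dot\nu_iN_i')D_i\Phi\big).$$
Integration by parts and (4.8) give
$$\mathbb E(N_i'D_i\Phi)=\frac{\nu_i}{\sqrt n}\mathbb ED_i^2\Phi,\qquad\mathbb E(\zeta_iD_i\Phi)=\mathbb E\Big(r_iD_i\Phi+2\alpha\,\partial_iD_i\Phi+\frac{t\gamma_i}{\sqrt n}\tau_iD_i^2\Phi\Big).$$
We have $2\partial_iD_i=D_{i-1}^2-D_i^2-\partial_i^2$, together with $\gamma_1=0$ and $D_{n'}=0$. Hence
$$\sum_i2\gamma_i\partial_iD_i=\sum_i(\gamma_{i+1}-\gamma_i)D_i^2-\sum_i\gamma_i\partial_i^2.$$
By (4.9), $\nu_i\dot\nu_i=-\alpha\sqrt n(\gamma_{i+1}-\gamma_i)-tv\gamma_i^2$. The leading terms therefore cancel, leaving
$$\frac d{dt}\mathbb E\Phi=\sum_i\mathbb E\Big(\frac{\gamma_i}{\sqrt n}r_iD_i\Phi+\frac{t\gamma_i^2}n(\tau_i-v)D_i^2\Phi-\frac{\alpha\gamma_i}{\sqrt n}\partial_i^2\Phi\Big). \tag{4.13}$$

We now move the derivatives off $\Phi$. Let $m=\lceil\sqrt n/\nu\rceil$ and
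$$\mathcal C_i=\sum_{l=i+1}^{(i+m)\wedge n'}\mathcal C_{il},\qquad\mathcal C_{il}=\frac1m\mathcal A_l+\frac{i+m+1-l}m\mathcal B_l.$$
Counting the coefficient of each $\partial_l$ by means of (4.11) shows that $\mathcal C_i[\Phi(y)]=(D_i\Phi)(y)$.

The field $\mathcal C_{il}$ involves only the $l$th triple and has tame coefficients. So $\mathcal C_{il}^*1$ and $\mathcal C_{il}^{*2}1$ are centered functions of that triple, and both are $\mathcal O(1)$. The same holds for $\mathcal B_l^{*2}1$. Moreover,
$$\mathcal C_i^{*2}1=\sum_{l\ne l'}(\mathcal C_{il}^*1)(\mathcal C_{il'}^*1)+\sum_l\mathcal C_{il}^{*2}1.$$
Independence gives $\|\mathcal C_i^*1\|_2\le K\sqrt m$ and $\|\mathcal C_i^{*2}1\|_2\le Km$.

The right side of (4.13) equals $\mathbb E(\Phi\,\Sigma)$, where
$$\Sigma=\sum_i\frac{\gamma_i}{\sqrt n}r_i\,\mathcal C_i^*1+\sum_i\frac{t\gamma_i^2}n(\tau_i-v)\,\mathcal C_i^{*2}1-\sum_i\frac{\alpha\gamma_i}{\sqrt n}\mathcal B_i^{*2}1.$$
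In each sum, the $i$th term depends only on the triples with index at least $i$, and it is centered given those with index greater than $i$. The terms of each sum are thus orthogonal. By Lemma 4.2,
$$\|\Sigma\|_2\le K\big(\beta\|r(Z)\|_2\sqrt m+\beta^2m/\sqrt n+\beta\big)\le K\beta.$$

To pass to the Hellinger distance, take $\Phi\in C_c^\infty$ with $\Phi>-1$, and put $\Phi_t=\Phi/(1+t\Phi)$. Then
$$\frac d{dt}\int\Phi_t\,dP_{t\gamma}\le K\beta\|\Phi_t\|_{L^2(P_{t\gamma})}-\|\Phi_t\|_{L^2(P_{t\gamma})}^2\le K\beta^2.$$
Integration in $t$ gives
$$\int\frac\Phi{1+\Phi}\,dP_\gamma-\int\Phi\,dP_0\le K\beta^2.$$
By approximation, this extends to all bounded measurable $\Phi$ with $\inf\Phi>-1$. Pointwise maximization shows that the supremum of the left side is $d_H(P_\gamma,P_0)^2$. ∎

*Proof of Lemma 4.4.* We use the integration by parts behind the van Trees inequality [4]. For $i\ge2$, let $\mathcal V_i=\mathcal B_i-\mathcal A_{i-1}+\mathcal A_i$. By (4.11), this field annihilates smooth functions of $y$. It also annihilates functions of $U_1,\dots,U_{i-1}$, which depend only on the first $i-2$ triples. Hence $\mathbb E(a_i\mathcal V_i^*1\mid y)=0$ for every bounded function $a_i$ of $U_1,\dots,U_{i-1}$.

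Now let $m=[n^{3/4}]$ and
$$a_i=\frac1m\sum_{l=i-m}^{i-1}\omega(U_l)1_{\{1\le l\le n''-m\}}.$$
Then $a_1=a_{n''+1}=0$ and $|a_{i+1}-a_i|\le K/m$. By (4.12) and summation by parts,
$$\frac2{\sqrt n}\sum_{i=2}^{n''}a_i\mathcal V_i^*1=\frac1{\sqrt n}\sum_{i\le n''}a_iH_i-\frac1{\sqrt n}\sum_{i\le n''}\frac{a_i\gamma_i}{\nu_i}Z_i(\partial_Z\zeta)_iN_i'+2\sum_{i\le n''}\frac{a_i-a_{i+1}}{\nu_i}N_i'.$$
The left side has zero conditional mean given $y$. The three terms on the right are sums of martingale increments. The last two have $L^2$ norms at most $K\beta/\nu$ and $K\sqrt n/(m\nu)$, respectively.

Finally, $\|a_i-\omega(U_i)\|_2\le K\sqrt{m/n}$, except for at most $2m$ indices, where this norm is bounded. The first term therefore differs from the sum in the statement by at most $K\sqrt{m/n}$ in $L^2$. Since $\beta/\nu=\beta^{2/3}$, the lemma follows. ∎

#### (3) The least favorable semimartingale

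Let $n_j=[jn/p]$ and $J_j=\{n_j+1,\dots,n_{j+1}\}$. Put
$$\varpi_i=\min\Big(1,\frac{p^2}n\min_{0\le j\le p}|i-n_j-1|\Big),\qquad S_i=\frac1{\sqrt n}\sum_{l\le i}(y_l^2e^{-U_l}-1).$$
We use the random profile
$$\gamma_i=\beta\varpi_i\epsilon_j\quad(i\in J_j),\qquad\epsilon_j=\operatorname{sign}\big(g_1(x)g_2(x)S_{n_j}\big),\qquad\gamma_{n+1}=0. \tag{4.14}$$
It vanishes at the first index of each $J_j$. So for $i\in J_j$, both $\gamma_i$ and $\nu_i$ are determined by the first $n_j$ steps.

We define $X$ recursively, with $a=b=0$ and initial variance $x$. In (4.14) we now read $U_i=\log c_{(i-1)/n}$ and $y_i=\sqrt n\,\Delta_i^nX$. On the $i$th sampling interval, write $t=(i-1+u)/n$, and let $w,w'$ be the standard Brownian motions obtained by rescaling the increments of $W,W'$. With $\varsigma=2\nu^2/A^2$, set
$$\lambda_t=\gamma_i\sum_{j=1}^{p-2}\phi_j1_{(t_j,t_{j+1}]}(u),\qquad\lambda_t'=\frac{\nu_i}{\sqrt\varsigma}1_{(1-\varsigma,1]}(u).$$
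Then $|\lambda|\le\Lambda$ and $|\lambda'|\le A$, and $\varsigma\le1/(2p)$ for large $n$.

The quadratic variation of $\log c$ is $\mathcal O(\nu^2)$, so
$$\sup_{t\le1}|\log c_t-\log x|=\mathcal O(\nu). \tag{4.15}$$
The probability that $c$ reaches the boundary of $I$ is thus smaller than every power of $\beta$. Stopping $c$ there gives a process in $\mathcal S$, with which we work from now on. The variables $\gamma_i$, $\epsilon_j$ and $S_i$ remain those of the unstopped system.

**Lemma 4.5.** *For this process, $\|\mathbb E(M^n\mid y)\|_2\le K\beta^{2/3}$.*

*Proof.* Let $\mathbb Q$ be the law of $(y,U)$ in the discrete model (4.10), with $U_1=\log x$ and the profile (4.14). We first compare the unstopped system with $\mathbb Q$.

In both systems $U_{i+1}$ is given by (4.10), with $N_i'=(w_1'-w_{1-\varsigma}')/\sqrt\varsigma$. Condition on the past, on $w'$, and on $w$ up to time $t_{p-1}$. This fixes $U_{i+1}$. In the discrete model, $y_ie^{-U_i/2}$ then has law $\mathcal N(w_{t_{p-1}},1/p)$. In the continuous model its law is $\mathcal N(w_{t_{p-1}}+m_i,s_i/p)$, where
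$$m_i=\int_0^{t_{p-1}}(e^{\ell_u/2}-1)\,dw_u,\qquad s_i=p\int_{t_{p-1}}^1e^{\ell_u}\,du,\qquad\ell_u=\log c_{(i-1+u)/n}-U_i.$$
We have $\ell_u=\mathcal O(\beta/\sqrt n)$ for $u\le1-\varsigma$, and $\ell_u=\mathcal O(\nu/\sqrt n)$ for $u>1-\varsigma$. Also $e^{\pm\ell_u}=\mathcal O(1)$. Since $\varsigma\nu\le K\beta$,
$$m_i=\mathcal O(\beta/\sqrt n),\qquad s_i-1=\mathcal O(\beta/\sqrt n),\qquad1/s_i=\mathcal O(1).$$
The Kullback–Leibler divergence between the two normal laws is $\frac12(pm_i^2+s_i-1-\log s_i)$, whose mean is at most $K\beta^2/n$. By convexity and the chain rule, the divergence between the two laws of $(y,U)$ is at most $K\beta^2$. The divergence dominates $d_H^2$, and stopping has probability $O(\beta^2)$. So the law $\mathbb P$ of $(y,U)$ for the stopped process satisfies
$$d_H(\mathbb P,\mathbb Q)\le K\beta. \tag{4.16}$$

Extend $\omega(u)=g_1(e^u)$ from $\log I$ to a bounded Lipschitz function on $\mathbb R$, and set
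$$\mathcal M_j=\frac1{\sqrt n}\sum_{i\in J_j}\omega(U_i)(y_i^2e^{-U_i}-1).$$
By Lemma 4.1, $\|M^n-\sum_{j<p}\mathcal M_j\|_2\le K/\sqrt n$. It is therefore enough to treat one $\mathcal M_j$.

Let $\mathbb Q_l$ be the discrete model in which $\gamma_i$ is replaced by $0$ for $i>n_l$, so that $\mathbb Q_p=\mathbb Q$. The models $\mathbb Q_l$ and $\mathbb Q_{l+1}$ share their first $n_l$ steps. Conditionally on these steps, Lemma 4.3 compares the remaining observations. For $l\ge j+1$, the variable $\mathcal M_j$ is determined by the shared steps. By (4.16) and the triangle inequality, the laws of $(\mathcal M_j,y)$ under $\mathbb P$ and $\mathbb Q_{j+1}$ are thus within Hellinger distance $K\beta$.

Under $\mathbb Q_{j+1}$, the profile is deterministic given the first $n_j$ steps. Lemma 4.4 and Jensen's inequality give
$$\|\mathbb E_{\mathbb Q_{j+1}}(\mathcal M_j\mid y)\|_{L^2(\mathbb Q_{j+1})}\le K\beta^{2/3}.$$

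It remains to transfer this bound to $\mathbb P$. If $P,Q$ are two laws of a pair $(\xi,y)$ with $|\xi|\le C$, then
$$\|\mathbb E_P(\xi\mid y)\|_{L^2(P)}\le\|\mathbb E_Q(\xi\mid y)\|_{L^2(Q)}+3C\,d_H(P,Q). \tag{4.17}$$
To see this, disintegrate a common dominating probability with respect to $y$. On each conditional $L^2$ space, the map $\varphi\mapsto\langle\xi\varphi,\varphi\rangle/\|\varphi\|$, set to $0$ at $0$, is $3C$-Lipschitz. The two norms in (4.17) are the $L^2$ norms, in $y$, of this map evaluated at the square roots of the two densities.

Apply (4.17) to $\xi=\mathcal M_j1_{\{|\mathcal M_j|\le C\}}$ with $C=\beta^{-1/3}$. The sixth moment of $\mathcal M_j$ is bounded under both laws, by Burkholder's inequality and (4.2). The truncation therefore costs at most $KC^{-2}=K\beta^{2/3}$ in $L^2$. The last term of (4.17) has the same order, and the lemma follows. ∎

#### (4) Conclusion

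Without stopping, Lemmas 4.1 and 4.2 give $\Gamma_i(H)=\gamma_i\mathbb E(H(Z)\zeta)=\gamma_i(2\alpha+o(1))$. Stopping changes this by $\mathcal O(\beta^2)$. The average of $\varpi_i$ over each $J_j$ tends to $1-1/p$. By (4.15), we thus have in $L^2$
$$B^n(H)=\alpha\beta\Big(1-\frac1p\Big)\frac{g_2(x)}p\sum_{j<p}\epsilon_j+o(\beta),\qquad M^n=\frac{g_1(x)}{\sqrt n}\sum_{i\le n}H_i+o(1).$$
In the unstopped system, $y_l^2e^{-U_l}-Z_l^2$ is $\mathcal O(n^{-1/2})$, with conditional mean $O(1/n)$. So (4.3) gives $\|S_i-n^{-1/2}\sum_{l\le i}H_l\|_2\le K/\sqrt n$. By (4.14), the central limit theorem and uniform integrability,
$$g_2(x)\,\mathbb E(M^n\epsilon_j)\to2|g_1(x)g_2(x)|\sqrt{j/(\pi p)}.$$
Take $k=[n^{2/5}]$ in $V'(g)^n$. Theorem 3.1(a) and (4.4) then give
$$\mathcal E_n(V'(g)^n,X)=4\alpha\beta\Big(1-\frac1p\Big)|g_1(x)g_2(x)|\,\frac1p\sum_{j<p}\sqrt{\frac j{\pi p}}+o(\beta). \tag{4.18}$$

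Write $\xi=\sqrt n\,(V'(g)^n-V(g))$. By Theorem 3.1(a) and Lemma 4.5, $\|\mathbb E(\xi\mid y)\|_2\le K\beta^{2/3}$. For any estimator $T$, the variable $\sqrt n\,(T-V(g))$ differs from $\xi$ by a function of $y$. Hence
$$n\,\mathbb E(T-V(g))^2\ge\mathbb E\xi^2-\|\mathbb E(\xi\mid y)\|_2^2\ge\mathbb E\xi^2-K\beta^{4/3}.$$
So the right side of (4.18) is also a lower bound for $\inf_T\mathcal E_n(T,X)$.

Multiply by $\sqrt{\log n}$ and let $n\to\infty$, noting that
$$\beta\sqrt{\log n}\to\frac\Lambda{(1+1/p)(1+2/p)}.$$
Then let $p\to\infty$. The limit is $\frac{8\Lambda}{3\sqrt\pi}|g_1(x)g_2(x)|$. Taking the supremum over $x$ in the interior of $I$ proves the theorem. ∎
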